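# Bounding the Strength of Inner Product Queries using Demand Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The *inner product* (IP) oracle of Bishnu, Ghosh, Mishra and Paraashar multiplies a row or column of an unknown $n\times n$ matrix by a chosen real vector. A *demand* query reports only the position of the first non-zero entry in a chosen order. We compare the two on *support problems*, where the entries are arbitrary non-negative reals and the answer depends only on which entries are non-zero. Algorithms are randomized and adaptive, and a simulation may increase the error by an arbitrarily small constant. We prove the following.

(i) Any $q$ row IP queries, of unlimited precision, can be replaced by $q$ row demand queries. Likewise, $q$ general linear queries can be replaced by $q$ demand queries that range over the whole matrix.

(ii) If IP queries use both rows and columns, then $O(q\sqrt{\min\{q,n\}}\log n)$ row and column demand queries suffice.

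(iii) A polynomial loss in (ii) is unavoidable. There is a promise problem that takes $O(n^{1.6})$ IP queries but $\Omega(n^{1.73})$ row and column demand queries.

(iv) Bishnu et al. test a 0-1 matrix for symmetry, identical columns or an all-ones column with $\widetilde O(n)$ IP queries. For the zero pattern of a non-negative real matrix, each of these problems needs $\Omega(n^2)$ linear queries. So does triangle detection in a graph with positive real weights.

## 1 Introduction

Let $G$ be an unknown graph whose edges carry unknown positive weights. Suppose we may pick a vertex, assign a real coefficient to each possible edge at that vertex, and learn the weighted sum exactly. Suppose also that our question, such as whether $G$ has a triangle, concerns only which edges are present. How much more do these exact sums tell us than an oracle that merely points to a neighbor?

The first oracle is the IP oracle of Bishnu, Ghosh, Mishra and Paraashar [BGMP19]. They set out to understand its strength, and they identified the group query [BKKR08] and the demand query [Nis21] as its combinatorial relatives. We bound how far IP queries can outperform these relatives. The answer depends on whether an entry can be reached from one side or from two.

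**Notations.** We write $[n]=\{1,\dots,n\}$ and assume $n\ge3$. An input is a vector $\mathbf x\in\mathbb R_{\ge0}^U$ indexed by a set $U$ of $N$ *positions*. Its *support* is $S=\{e\in U:x_e>0\}$.

For a matrix, $U=[n]^2$, and a *line* is a row or a column. For an undirected graph, $U$ is the set of vertex pairs, and a line consists of the pairs containing one vertex. In both cases every position lies on exactly two lines.

Algorithms are Borel measurable. We count their queries in the worst case and do not charge for computation.

### 1.1 Definition of the oracles and motivation

**Query definitions.**

- A *linear query* specifies $\mathbf v\in\mathbb R^U$ and returns $\langle\mathbf v,\mathbf x\rangle$. It is an *IP query* if $\mathbf v$ is supported on one line. We allow negative coefficients, which only strengthens our simulations and lower bounds.
- A *global demand query* specifies an ordered list of distinct positions. It returns the first one in $S$, or $\bot$ if there is none. It is a *line demand query* if the list lies on one line.
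- A *group query* specifies a subset of a line and returns whether it meets $S$.

By binary search, a line demand query costs $\lceil\log_2(n+1)\rceil$ group queries. A group query costs one IP query with a 0-1 vector.

**Motivation for real entries.** The formal model of [BGMP19] has real query vectors and entries in $\{0,\dots,\rho\}$. There, one query with the vector $(1,\rho+1,(\rho+1)^2,\dots)$ reveals a whole row, so $n$ queries solve every problem. The $\Omega(n)$ lower bounds of that paper are therefore the largest possible in its model. To go further, one must either restrict the vectors or widen the class of inputs. We leave the vectors unrestricted and allow real entries.

### 1.2 The problems, results and organization

> **Support problem**
>
> **Input:** Query access to $\mathbf x\in\mathbb R^U_{\ge0}$, whose support $S$ belongs to a promised family.
>
> **Output:** An element of a set of correct answers that depends only on $S$.

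An algorithm has error $\epsilon$ if it is correct with probability at least $1-\epsilon$ on every such $\mathbf x$. Table 1 lists our general results.

| Queries of the given algorithm | Demand queries | Comments |
|---|---|---|
| $q$ linear | $q$ global suffice | Theorem 3.1 |
| $q$ row IP | $q$ row suffice | Theorem 3.1 |
| $q$ IP | $O(q\sqrt{\min\{q,n\}}\log n)$ line suffice | Theorem 4.1 |
| $O(n^{1.6})$ IP | $\Omega(n^{1.73})$ line can be necessary | Theorem 4.2 |

*Table 1: Results for support problems. The simulations add an arbitrarily small constant to the error.*

**Simulation and separation.** Section 3 shows that an exact real answer is worth no more than the name of one non-zero position. In particular, row IP queries and row group queries have the same power for every support problem, up to a factor $O(\log n)$. Section 4 shows that this equivalence fails once rows and columns can be combined, and it bounds the extent of the failure.

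**Matrix and graph problems.** Section 5 derives the quadratic lower bounds. It also gives bounded-error lower bounds for connectivity and for estimating the number of non-zero entries. All of these hold against arbitrary real linear queries.

## 2 Real-valued oracles vis-a-vis combinatorial oracles

Lower bounds for linear algebraic oracles [SWYZ19, RWZ20] often come from communication complexity. This usually requires short answers. For example, the $\Omega(n^2/\log n)$ bound of Rashtchian, Woodruff and Zhu [RWZ20] for triangle detection assumes numbers of $O(\log n)$ bits. Rotational invariance gives bounds against real queries for spectral problems [BHSW20], but rotations do not preserve supports.

The closest earlier work treats individual problems on non-negative real inputs. Assadi, Chakrabarty and Khanna [ACK21] showed that, for deterministically finding one non-zero coordinate, linear queries give the same trade-off between rounds and queries as OR queries. The cut dimension method gives deterministic lower bounds for minimum cut [GPRW20, LLSZ21]. Auza and Lee [AL21] proved that zero-error algorithms for connectivity need $\Omega(n)$ linear queries, and they pointed out how few techniques apply to this model. Theorem 3.1 applies to all support problems and allows two-sided error. We know of no earlier simulation of this kind.

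Section 4 borrows several ideas.

- The simulation uses repeated halving as in Cohen et al. [CLM+15], analyzed by the argument behind the sampling lemma of Gärtner and Welzl [GW01].
- Lemma 4.4 adapts the vertex sampling argument of Bodwin and Patel [BP19] for fault-tolerant spanners.
- The separation splits the monomials of a polynomial according to which of two groups of variables has low degree. This device appears in simultaneous message protocols [BGKL03], private information retrieval [BIK05] and the Croot–Lev–Pach lemma [CLP17].

## 3 Replacing linear queries by demand queries

**Theorem 3.1 (Simulation of linear queries).** *Let $\delta\in(0,1)$. If a support problem can be solved with error $\epsilon$ by $q$ linear queries, then it can be solved with error $\epsilon+\delta$ by $q$ global demand queries. If the input is a matrix and all the linear queries are row IP queries, then each demand query lies on one row.*

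**Corollary 3.2.** *Under the hypothesis of Theorem 3.1, divide the positions between two players in any way, and give each player the corresponding part of $S$. The problem has a public-coin protocol with error $\epsilon+\delta$ and $2q\lceil\log_2(N+1)\rceil$ bits of communication.*

Indeed, to answer a demand query, each player announces her first listed position in $S$. Thus communication lower bounds for support problems apply to linear queries of unlimited precision.

The idea of the proof is to put random weights of very different magnitudes on $S$, so that a linear query is dominated by one term. The algorithm can cancel that term using earlier answers, so the simulator first performs Gaussian elimination. It then keeps only the largest remaining term. Its answers turn out to be exactly correct for a slightly different weight vector, which is almost as likely as the original one.

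### 3.1 The simulator

Let $\mathcal A$ be the given algorithm. We may assume that it makes exactly $q\ge1$ queries on every sequence of answers. Choose parameters
$$\gamma=\frac{\delta}{2q},\qquad 0<\eta\le\frac{\gamma}{2N},\qquad \alpha=\frac{\delta}{4qN^2\ln(1/\eta)}.$$

**Algorithm 1: Simulate.** Draw independent numbers $\xi_e\in(0,1]$, for $e\in U$, with $\Pr(\xi_e\le y)=y^\alpha$. Run $\mathcal A$, and handle its $t$-th query $\mathbf v_t$ as follows.

1. Form $\mathbf w_t=\mathbf v_t-\sum_r\lambda_r\mathbf w_r$, summing over the steps $r<t$ with $p_r\ne\bot$. Choose the $\lambda_r$ so that $\mathbf w_t$ vanishes at all these $p_r$.
2. Give position $e$ the *score* $|w_t(e)|\xi_e$. Make a demand query listing the positions of positive score in decreasing order, with ties broken by a fixed rule. Call its answer $p_t$.
3. Set $y_t=w_t(p_t)\xi_{p_t}$, or $y_t=0$ if $p_t=\bot$. Return $y_t+\sum_r\lambda_ry_r$ to $\mathcal A$.

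We call $p_t\ne\bot$ a *pivot*. Each $\mathbf w_r$ used in Step 1 is non-zero at its own pivot and zero at all earlier pivots. Hence the coefficients $\lambda_r$ exist and are unique.

Fix $S$ and the coins of $\mathcal A$. The transcript then depends only on $\xi=(\xi_e)_{e\in S}$. Moreover, $\mathbf w_t$ is determined by the *history* before step $t$, which consists of $p_1,\dots,p_{t-1}$ and the values of $\xi$ at those pivots.

### 3.2 Proof of Theorem 3.1

Let $\mathcal G$ be the event that both of the following hold:

- $\xi_e\le1/2$ for every $e\in S$;
- at every step with a pivot, each other position of $S$ has score at most $\eta$ times the score of the pivot.

**Lemma 3.3.** $\Pr(\mathcal G)\ge1-\delta/2$.

*Proof.* The first condition fails with probability at most $N(1-2^{-\alpha})\le N\alpha\le\delta/4$.

Condition on the history before step $t$. This fixes $\mathbf w_1,\dots,\mathbf w_t$. On a position $e\in S$ that is not yet a pivot, it imposes only the upper bounds $|w_r(e)|\xi_e\le|y_r|$ for $r<t$, up to null sets. These $\xi_e$ are therefore still independent, and each is conditioned to lie in an interval $(0,c_e]$ with $c_e\le1$. The ratio $\xi_e/c_e$ has the original distribution, so $\ln\xi_e$ has density at most $\alpha$.

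Earlier pivots have score zero. Two given positive scores are within a factor $1/\eta$ of each other with probability at most $2\alpha\ln(1/\eta)$. Summing over at most $N^2/2$ pairs and $q$ steps gives $\delta/4$. ∎

**Lemma 3.4.** *There is an injective Borel map $\Phi:\mathcal G\to(0,1)^S$, preserving Lebesgue measure, such that $\mathbf x=\Phi(\xi)$ has the following properties.*

*(i) It differs from $\xi$ in at most $q$ coordinates, and $|x_e-\xi_e|\le\gamma\xi_e$ for all $e\in S$.*

*(ii) The true transcript of $\mathcal A$ on $\mathbf x$, extended by zero outside $S$, equals the simulated transcript for $\xi$.*

*Proof.* Start with $\mathbf x=\xi$. Go through the steps with a pivot from last to first, and update
$$x_{p_t}\ \leftarrow\ x_{p_t}-\sum_{e\in S\setminus\{p_1,\dots,p_t\}}\frac{w_t(e)}{w_t(p_t)}\,x_e. \tag{1}$$
Let $\Phi(\xi)$ be the result.

*Property (i).* The coordinates in the sum already have their final values. By downward induction they satisfy $0<x_e\le2\xi_e$. On $\mathcal G$, the sum therefore has absolute value at most $2N\eta\xi_{p_t}\le\gamma\xi_{p_t}$. Since $\gamma\le1/2$ and $\xi_e\le1/2$, we also get $\mathbf x\in(0,1)^S$.

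*Property (ii).* The vector $\mathbf w_t$ vanishes at earlier pivots, so (1) gives $\langle\mathbf w_t,\mathbf x\rangle=y_t$. This also holds if $p_t=\bot$, because then $\mathbf w_t$ vanishes on $S$. Hence every simulated answer equals $\langle\mathbf v_t,\mathbf x\rangle$, and the two runs agree by induction.

*Injectivity.* Suppose the history before step $t$ has been recovered from $\mathbf x$. It determines $\mathbf w_t$. If $\mathbf w_t$ vanishes on $S$, then $p_t=\bot$. Otherwise $p_t$ is the unique maximizer of $|w_t(e)|x_e$ over $S$, by (i) and the inequality $\eta(1+\gamma)<1-\gamma$. Then $\xi_{p_t}=\langle\mathbf w_t,\mathbf x\rangle/w_t(p_t)$. This recovers all pivots and their values, and the other coordinates were never changed.

*Measure.* Partition $\mathcal G$ according to the finitely many sequences $(p_1,\dots,p_q)$, and fix one part. When update $t$ is performed, the earlier pivots still hold their original values, and these determine $\mathbf w_t$. So the update adds to one coordinate a Borel function of the other coordinates. Set this function to zero wherever it is undefined. By Fubini's theorem, the update is then a measure-preserving Borel bijection of $\mathbb R^S$. Thus $\Phi$ preserves measure on each part. By injectivity, the parts have disjoint images. ∎

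*Proof of Theorem 3.1.* The density of $\xi$ is $f(\xi)=\prod_{e\in S}\alpha\xi_e^{\alpha-1}$. On $\mathcal G$, Lemma 3.4(i) gives
$$f(\Phi(\xi))\ge(1+\gamma)^{-q}f(\xi)\ge(1-\delta/2)f(\xi).$$
Let $\mathcal E$ be the set of $\xi$ for which the simulation errs. By Lemma 3.4(ii), $\mathcal A$ errs on every input in $\Phi(\mathcal E\cap\mathcal G)$. Therefore
$$\Pr_{\mathbf x\sim f}(\mathcal A\text{ errs})\ \ge\ \int_{\mathcal E\cap\mathcal G}f(\Phi(\xi))\,d\xi\ \ge\ (1-\delta/2)\Pr(\mathcal E\cap\mathcal G)\ \ge\ \Pr(\mathcal E)-\delta.$$
Averaged over the coins of $\mathcal A$, the left side is at most $\epsilon$.

Finally, suppose every $\mathbf v_t$ lies on a row. Rows are disjoint. By induction, Step 1 needs only earlier vectors from the row of $\mathbf v_t$. Hence $\mathbf w_t$ and its demand query lie on that row. ∎

**Remark 1.** The resulting factor $O(\log n)$ between row IP queries and row group queries is tight. If a row has exactly one non-zero entry, its inner products with $(1,\dots,1)$ and $(1,2,\dots,n)$ locate that entry. Group queries return one bit each, so $\Omega(\log n)$ of them are needed.

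## 4 Inner product queries to both rows and columns

When rows and columns are both queried, elimination can spread $\mathbf w_t$ over many lines. Searching all of them at every step costs $O(q\min\{q,n\})$ line demand queries. We reduce this overhead to about its square root, and then show that it must remain polynomial.

**Theorem 4.1 (Upper bound).** *Fix $\delta\in(0,1)$. If a support problem on matrices or graphs can be solved with error $\epsilon$ by $q$ IP queries, then it can be solved with error $\epsilon+\delta$ by $O(q\sqrt{\min\{q,n\}}\log n)$ line demand queries.*

**Theorem 4.2 (Separation).** *For all large $n$, there is a support problem on $n\times n$ matrices, with a promise on the support, such that:*

*(i) a deterministic algorithm solves it with $O(n^{1.6})$ IP queries, all with 0-1 vectors;*

*(ii) every algorithm with error $1/3$ that uses line demand queries needs more than $n^{1.73}$ of them.*

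**Remark 2.** View the matrix as a bipartite graph. Theorem 4.2 then separates the weighted form of the induced degree query of [BGMP19] from group and demand queries. The algorithm in (i) works for every choice of positive weights.

### 4.1 Proof of Theorem 4.1

At most $\ell=\min\{q,2n\}$ lines are queried. Put $h=\lceil\sqrt\ell\,\rceil$. Every $h$ steps, we will find a part of $S$ that contains all upcoming pivots, except those on newly queried lines.

Fix the numbers $\xi_e$ of Algorithm 1. For $X\subseteq U$, write $\|\mathbf u\|_X=\max_{e\in X}|u(e)|\xi_e$, with value zero if $X$ is empty. For a set $F$ of lines, let $X-F$ be the set of positions of $X$ on no line of $F$.

**Definition 4.3.** Let $V$ be a subspace of $\mathbb R^U$. A set $X$ *$C$-covers* a position $e$ if
$$|u(e)|\xi_e\le C\,\|\mathbf u\|_{X-F}$$
for every $\mathbf u\in V$ and every set $F$ of at most $h$ lines, none of which contains $e$.

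A set 1-covers its own members. If $X$ $C$-covers every member of $Y$, and $Y$ $C'$-covers $e$, then $X$ $CC'$-covers $e$. A position that is not covered remains so when $V$ grows.

**Lemma 4.4.** *Suppose $V$ is spanned by $q$ IP queries. For every $X\subseteq U$, at most $4hq$ positions $e\in X$ are not $N$-covered by $X\setminus\{e\}$.*

*Proof.* Suppose there are $b$ such positions, and choose witnesses $\mathbf u_e$ and $F_e$ for each. Keep every line independently with probability $1/(2h)$. Put $e$ in a set $Y$ if both its lines are kept and no line of $F_e$ is kept. Then
$$\mathbb E|Y|\ge\frac b{4h^2}\Bigl(1-\frac1{2h}\Bigr)^h\ge\frac b{8h^2}.$$

If $e,e'\in Y$ are distinct, then $e'$ lies on no line of $F_e$. So the matrix $(u_e(e')\xi_{e'})_{e,e'\in Y}$ is strictly diagonally dominant, and the restriction of $V$ to $Y$ has dimension $|Y|$.

Queries on discarded lines vanish on $Y$. Hence $|Y|$ is at most the number of queries on kept lines, whose expectation is $q/(2h)$. This gives $b\le4hq$. ∎

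**The algorithm.** Put $J=\lceil\log_2(N/\delta)\rceil$, and require also that $\eta<N^{-J}$ in Algorithm 1. Let $U_0=U$, and form $U_{j+1}$ by keeping each member of $U_j$ independently with probability $1/2$. These sets are drawn once. Give up if $U_J\ne\emptyset$, which has probability at most $\delta$. Write $S_j=S\cap U_j$.

Divide the run into phases of $h$ steps. At the start of a phase, let $V$ be the span of the queries made so far. Set $W_J=\emptyset$, and for $j=J-1,\dots,0$ compute
$$W_j=W_{j+1}\cup\{e\in S_j:\ W_{j+1}\text{ does not }N^{J-j}\text{-cover }e\}. \tag{2}$$
By construction, $W_j$ $N^{J-j}$-covers every member of $S_j$.

To compute (2), first determine the uncovered positions of $U_j$. This needs no queries. They all lie on previously queried lines, since $V$ vanishes elsewhere. On each such line, repeatedly make a demand query on the uncovered positions not yet known to be in $S$, until the answer is $\bot$. We remember all positions found, across levels and phases.

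Within the phase, implement Step 2 of Algorithm 1 as follows. Let $F$ be the set of lines queried by $\mathcal A$ during this phase, including the current one. On each line of $F$, make one demand query in decreasing order of score. Among the answers and the members of $W_0$, choose the position of largest positive score, or $\bot$ if there is none.

**Claim 4.5.** *On $\mathcal G$, unless it gives up, this algorithm chooses the same pivots as Algorithm 1.*

*Proof.* Suppose the runs agree before step $t$. If $p_t=\bot$, or $p_t$ lies on a line of $F$, they clearly agree at step $t$.

Otherwise, note that $\mathbf w_t$ agrees outside the lines of $F$ with some $\mathbf u\in V$. Since $W_0$ $N^J$-covers $p_t$, some member of $W_0\subseteq S$ has score at least $N^{-J}$ times that of $p_t$. On $\mathcal G$, this member must be $p_t$ itself. ∎

**The number of queries.** Step 2 uses at most $qh$ queries in total. The computations of (2) use at most $J\ell\lceil q/h\rceil$ queries with answer $\bot$. Each remaining query finds a new member of $S$, so it remains to count these members.

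Let $V^*$ be the span of all $q$ queries in Algorithm 1. It does not depend on the sets $U_j$. Define
$$D_j=\{e\in S_j\setminus S_{j+1}:\ S_{j+1}\text{ does not }N\text{-cover }e\text{ with respect to }V^*\}.$$
Suppose the two runs agree. A position added at level $j$ is not $N$-covered by $S_{j+1}$, since otherwise $W_{j+1}$ would $N^{J-j}$-cover it. It therefore belongs to $D_j$, whichever phase added it.

For $e\in S$, the events $e\in S_j\setminus S_{j+1}$ and $e\in S_{j+1}$ have the same probability. Each is independent of the set $S_{j+1}\setminus\{e\}$. Hence Lemma 4.4, applied to $V^*$, gives
$$\mathbb E|D_j|=\mathbb E\,\bigl|\{e\in S_{j+1}:\ S_{j+1}\setminus\{e\}\text{ does not }N\text{-cover }e\}\bigr|\le4hq.$$
By Markov's inequality, $\sum_{j<J}|D_j|\le4Jhq/\delta$ with probability at least $1-\delta$. We stop the simulation if it would exceed
$$qh+J\ell\lceil q/h\rceil+4Jhq/\delta=O(q\sqrt\ell\log n)$$
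queries. The total increase in error is at most $4\delta$. Rescaling $\delta$ proves Theorem 4.1. ∎

### 4.2 Proof of Theorem 4.2

The problem is to follow a chain of pointers. Each pointer is hidden on a matching, among many masking entries. An IP algorithm can compute sums along all the matchings in advance and subtract the masks later. A demand algorithm has to search afresh at most steps.

**The construction.** Let $m=7d$ and $\nu=2^m$, where $d$ is the largest integer with $(m+2)\nu\le n$. Then $\nu=\Theta(n/\log n)$. A *color* is a subset of $[m]$ of size $2d$, identified with its indicator in $\{0,1\}^m$. Let $K$ be the number of colors.

The binary entropy function satisfies $H(1/7)<0.592$ and $H(2/7)>0.8631$. Thus, for large $n$,
$$R:=\sum_{k\le d}\binom mk\le\nu^{0.592},\qquad K\ge\frac{\nu^{H(2/7)}}{m+1}\ge\nu^{0.863}.$$
Put $s=\lceil\nu^{0.731}\rceil$ and $\mu=\nu^{0.868}$.

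Each color $c$ has a *secret* $z_c\in\{0,1\}^m$, a set of *masks* $X_c\subseteq\{0,1\}^m\setminus\{z_c\}$, and a successor color $\pi(c)$. The matrix is block diagonal and padded with zeros. Its blocks $B,A^0,\dots,A^m$ have rows and columns indexed by $\{0,1\}^m$. For each color $c$, the following entries are non-zero:

- $B(c,i)$ for $i\in X_c$;
- $A^k(i,i\oplus c)$ for $i\in X_c$ and $0\le k\le m$;
- $A^k(z_c,z_c\oplus c)$ for $k\in\{0\}\cup\pi(c)$.

All other entries are zero. The support determines all the $X_c$, $z_c$ and $\pi(c)$.

> **Masked Pointer Chasing**
>
> **Input:** A non-negative matrix with a support of this form, where $|X_c|\le2\mu$ for all $c$.
>
> **Output:** The color $\pi^s(c_0)$, where $c_0$ is a fixed color.

*Proof of (i).* Query every row and column of $A^0$ with each 0-1 vector $\bigl(\prod_{k\in T}j_k\bigr)_{j\in\{0,1\}^m}$, where $T\subseteq[m]$ and $|T|\le d$. This takes $2\nu R$ queries. The answers determine
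$$\sum_{i,j}P(i,j)A^0(i,j) \tag{3}$$
for every polynomial $P$ of total degree at most $2d+1$ in the bits of $i$ and $j$. Indeed, each monomial has degree at most $d$ in $j$ or in $i$. Its sum is a combination of row answers in the first case, and of column answers in the second.

For a color $c$, let
$$P_c(i,j)=\prod_{k\in c}(i_k-j_k).$$
On the support of $A^0$, the strings $i$ and $j$ differ in exactly $2d$ bits. There, $P_c(i,j)=\pm1$ if $i\oplus j=c$, and $P_c(i,j)=0$ otherwise.

To find $\pi(c)$, learn $X_c$ from row $c$ of $B$ by binary search, using $O(\mu\log\nu)$ queries. Read the entries $A^0(i,i\oplus c)$ for $i\in X_c$. Subtract their contributions from (3) for each of the polynomials $P_c,\,i_1P_c,\dots,i_mP_c$, and call the results $\sigma_0,\dots,\sigma_m$.

Only the secret still contributes. Hence $\sigma_0\ne0$, and $\sigma_k/\sigma_0$ is the $k$-th bit of $z_c$. Reading $m$ more entries now gives $\pi(c)$. Following $s$ pointers takes $2\nu R+O(s\mu\log\nu)=O(n^{1.6})$ queries in all. ∎

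*Proof of (ii).* Choose $\pi$ uniformly among the cyclic permutations of the colors. Independently for each color, choose $z_c$ uniformly, and put each $i\ne z_c$ in $X_c$ independently with probability $\beta=\mu/\nu\le1/2$. By a Chernoff bound, the promise holds with probability at least $1-Ke^{-\mu/3}=1-o(1)$.

By Yao's principle, it suffices to show that a deterministic algorithm with $Q\le n^{1.73}$ queries succeeds with probability $o(1)$. Note that
$$Q=o(K\mu)\qquad\text{and}\qquad Q=o(s\nu). \tag{4}$$

Associate the positions $B(c,i)$ and $A^k(i,i\oplus c)$, for all $k$, with the *cell* $(c,i)$. Execute each demand query by visiting its positions in order until a non-zero one is met. Keep the following record.

- A visit to any position of cell $(c,i)$ records whether $i\in X_c$.
- A visit in a block $A^k$ also *tests* the cell, recording whether $i=z_c$. If so, it records $\pi(c)$, and $c$ becomes *solved*.

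The record determines all answers. A cell is *closed* once it has been tested or recorded as a mask. Otherwise it is *open*. We use three facts.

**(a)** A query tests at most one cell of each color and closes at most one cell of each color. This is because a line of $A^k$ has one position per color, and a query in $B$ meets at most one mask.

**(b)** Given the record, $\pi$ is uniform among the cyclic permutations with the recorded values. The secret of an unsolved color lies in one of its open cells. Its conditional probability is proportional to $1/(1-\beta)$ at an open cell recorded as a non-mask, and to $1$ at an unvisited cell. So a test succeeds with probability at most $4/\nu$ while the color has at least $\nu/2$ open cells.

**(c)** The number $Y$ of visited cells satisfies $\mathbb EY\le Q/\beta+K$. To see this, condition on $\pi$ and the secrets. The first visit to a non-secret cell finds a mask with probability $\beta$, and a mask ends the query.

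*Most colors stay fresh.* Call a color *fresh* if it is unsolved and has at most $\nu/4$ closed cells. At most $4Y/\nu$ colors ever have more closed cells than this. By (b), the expected number solved while fresh is at most $4\,\mathbb EY/\nu$. By (c) and (4), the expected number of colors that cease to be fresh is at most
$$8Q/\mu+8K/\nu=o(K).$$
Halt the process as soon as fewer than $3K/4$ colors are fresh. This happens with probability $o(1)$.

*The known chain grows slowly.* The recorded arcs $c\to\pi(c)$ divide the colors into directed paths, each ending at an unsolved color. The *head* is the end of the path containing $c_0$. Let $\Lambda$ be the number of arcs from $c_0$ to the head. An *advance* occurs when the head is solved.

At an advance there are at most $K$ other paths, and at least $3K/4-1\ge K/2$ of them end at fresh colors. By (b), a uniformly random one of the other paths is appended. So $\Lambda$ increases by at most $2$ in conditional expectation, and the new head is fresh with probability at least $1/2$.

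Call an advance *slow* if no further advance occurs in the current query or the next $\nu/8-1$ queries. By (a), a fresh head keeps at least $\nu/2$ open cells during this period and is tested at most $\nu/8$ times. By (b), it stays unsolved with probability at least $1/2$. Hence every advance is slow with conditional probability at least $1/4$.

There are at most $8Q/\nu+1$ slow advances. The expected number of advances is therefore at most $4(8Q/\nu+1)$. At the end of the process, (4) gives
$$\mathbb E\Lambda\le8(8Q/\nu+1)=o(s).$$

*The output is unlikely to be correct.* With probability $1-o(1)$, the process is not halted and ends with $\Lambda<s$. In that case the head is followed by $b\ge K/2>s$ other paths in uniformly random order, and $\pi^s(c_0)$ lies on one of them.

Suppose the output color lies on one of these paths, and fix the relative order of the remaining $b-1$. Of the $b$ places where its path can be inserted, at most one puts it at distance $s$ from $c_0$. The output is therefore correct with conditional probability at most $2/K=o(1)$. ∎

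## 5 Lower bounds for matrix and graph problems

The *pattern* of a matrix is obtained by replacing every non-zero entry by $1$.

**Theorem 5.1.** *For non-negative real inputs, algorithms with error $1/3$ need the following numbers of linear queries:*

*(i) $\Omega(n^2)$ for each of deciding whether the pattern is symmetric, whether it has an all-ones column, and whether it has two identical columns;*

*(ii) $\Omega(n^2)$ to decide whether a graph has a triangle;*

*(iii) $\Omega(n)$ to decide whether a graph is connected;*

*(iv) $\Omega(\min\{n^2,\theta^{-2}\})$ to estimate the number of non-zero entries of a matrix within a factor $1\pm\theta$, for $0<\theta\le1/2$.*

The bounds in (i) and (ii) are tight, since $n^2$ IP queries read the input. They also imply tight $\Omega(n)$ bounds for real matrix-vector queries, each of which consists of $n$ linear queries.

*Proof.* By Theorem 3.1, it suffices to consider $q$ global demand queries with error $0.34$. As before, execute each list one position at a time. Suppose a random support is altered so that the answer to a decision problem changes. Then the run on the original support must visit an altered position with probability at least $1-2(0.34)>1/4$.

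We first consider supports that are fixed outside $M$ disjoint groups of positions. The groups are independent, and each position in a group is non-zero with probability at least $1/2$. The first visit to a group then ends the query with probability at least $1/2$. So at most $2q$ groups are visited in expectation.

If the answer can always be changed by altering any one group, we alter a uniformly random group and obtain $2q/M>1/4$. This gives three of the bounds.

- *Symmetry.* Use the groups $\{(i,j),(j,i)\}$ for $i<j$. Both positions are zero or both are non-zero, with equal probability. Changing one position destroys symmetry.
- *Triangles.* Take vertices $a_i,b_j,c_j$ for $i,j\le\lfloor n/3\rfloor$, with fixed edges $b_jc_j$. From each group $\{a_ib_j,a_ic_j\}$, include exactly one edge at random. There is no triangle, and adding the other edge of any group creates one.
- *Connectivity.* Take a fixed spanning path, with each edge as a group. Deleting any edge disconnects it.

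For (iv), let $M=\min\{n^2,\lfloor(100\theta)^{-2}\rfloor\}$. We may assume that $M$ is large, since at least one query is always needed. Make $M$ positions independently non-zero with probability $1/2$, and make the rest zero. If $q\le M/100$, then at least $M/2$ of these positions are unvisited with probability at least $0.96$. Given such a run, each value of the count has probability at most $\sqrt{2/M}$. The success probability is thus at most
$$0.04+(2\theta M+1)\sqrt{2/M}<1/2.$$

For the all-ones column, put exactly one zero in each column, independently and uniformly. At most $q+n$ distinct positions are visited, so at most $2(q+n)/n$ columns have half their positions visited. Until that happens in a column, each newly visited position is its zero with probability at most $2/n$. The expected number of visited zeros is therefore at most $4(q+n)/n$. Filling in the zero of a random column changes the answer. Hence $4(q+n)/n^2>1/4$.

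Finally, let $E$ be the all-ones matrix. The pattern of $\begin{pmatrix}I&I\\A&E\end{pmatrix}$ has two identical columns exactly when the pattern of $A$ has an all-ones column. A linear query to this matrix costs one linear query to $A$. For odd $n$, add a zero row and a zero column. ∎

**Remark 3.** The other matrix tests of [BGMP19] still take $O(n)$ IP queries on patterns. Diagonality and the trace need one query per row. A 0-1 matrix is doubly stochastic exactly when it is a permutation matrix. To test this, query $\sigma_k=\sum_j j^kA_{ij}$ for $k=0,1,2$ in each row $i$. By the equality case of Cauchy–Schwarz, the row has exactly one non-zero entry if and only if $\sigma_0>0$ and $\sigma_0\sigma_2=\sigma_1^2$. That entry is then in column $\sigma_1/\sigma_0$.

## 6 Conclusion and discussion

For support problems on non-negative real matrices, row IP queries give no advantage over row demand queries. With both rows and columns, the largest possible advantage lies between $\Omega(n^{0.13})$ and $O(\sqrt n\log n)$.

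**Open questions.**

- What is the correct exponent between $0.13$ and $1/2$?
- Is there a polynomial separation for a support problem without a promise?
- Our simulations use weights whose ratios can be exponential in a polynomial of $n$ and $q$. Does a simulation of row IP queries with polylogarithmic overhead exist when the non-zero entries are arbitrary reals in $[1,2]$?

## References

[ACK21] S. Assadi, D. Chakrabarty and S. Khanna. Graph connectivity and single element recovery via linear and OR queries. ESA 2021.

[AL21] A. Auza and T. Lee. On the query complexity of connectivity with global queries. arXiv:2109.02115.

[BGKL03] L. Babai, A. Gál, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.* 33, 2003.

[BGMP19] A. Bishnu, A. Ghosh, G. Mishra and M. Paraashar. Efficiently sampling and estimating from substructures using linear algebraic queries. arXiv preprint, first version 2019.

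[BHSW20] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT 2020.

[BIK05] A. Beimel, Y. Ishai and E. Kushilevitz. General constructions for information-theoretic private information retrieval. *J. Comput. Syst. Sci.* 71, 2005.

[BKKR08] I. Ben-Eliezer, T. Kaufman, M. Krivelevich and D. Ron. Comparing the strength of query types in property testing: the case of testing $k$-colorability. SODA 2008.

[BP19] G. Bodwin and S. Patel. A trivial yet optimal solution to vertex fault tolerant spanners. PODC 2019.

[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

[CLP17] E. Croot, V. Lev and P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. *Ann. of Math.* 185, 2017.

[GPRW20] A. Graur, T. Pollner, V. Ramaswamy and S. M. Weinberg. New query lower bounds for submodular function minimization. ITCS 2020.

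[GW01] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 2001.

[LLSZ21] T. Lee, T. Li, M. Santha and S. Zhang. On the cut dimension of a graph. CCC 2021.

[Nis21] N. Nisan. The demand query model for bipartite matching. SODA 2021.

[RWZ20] C. Rashtchian, D. Woodruff and H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. RANDOM 2020.

[SWYZ19] X. Sun, D. Woodruff, G. Yang and J. Zhang. Querying a matrix through matrix-vector products. ICALP 2019.
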